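# Limits of Confidence-Preserving Pruning for Monte Carlo Best Response Learning in Decentralized POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In turn-taking reinforcement learning for decentralized POMDPs, an agent learns a best response by sampling the tree of its own histories. Pruning this tree saves samples on benchmarks. We ask how much can be saved on *every* problem, if the exact best response must on every problem remain as likely as under uniform exploration. We answer this in the limit of high confidence, for trees with a unique best response and binary returns with means in $[1/3,2/3]$. With $A$ actions, horizon $T$, and observations drawn independently from a law $q$, the smallest sufficient fraction of the episodes is

$$\max\{\lambda(q),1/A\}^{T+o(T)},\qquad \lambda(q)=\inf_{r\ge1}\Big(\sum_\omega q_\omega^r\Big)^{1/(2r-1)}.$$

For $\Omega$ equally likely observations, $\lambda=1/\sqrt\Omega$, and we determine the fraction up to factors independent of $T$ unless $\Omega=A^2$. A pruning algorithm attains the upper bound, and the lower bound holds for all adaptive learners. If confidence instead refers to $\varepsilon$-optimality for sufficiently small $\varepsilon$, at most a constant factor can be saved on every problem.

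## Introduction

Decentralized partially observable Markov decision processes (Dec-POMDPs) model teams whose members act on private information. When the model is unknown, the agents can take turns learning best responses to one another. In MCQ-Alt (Banerjee et al. 2012), the learner requires the same number of samples at every leaf it encounters in its *experience tree* of actions and observations. Banerjee (2013) noted that most of this tree lies outside the best response, and proposed IMCQ-Alt, which prunes actions while aiming to keep the same worst-case guarantee on the learned values. The reported savings on four benchmarks range from 22% to 91%.

That work does not say whether any saving is guaranteed, or how the saving can grow with the horizon. We study these questions under a strict requirement: on each individual tree, the learner must find the exact best response at least as reliably as uniform exploration. Even without a tree this is demanding. For two-armed Bernoulli bandits, no algorithm improves the error exponent of uniform sampling on one instance without worsening it on another (Wang, Ariu, and Proutiere 2024). For three or more Gaussian arms, Imbens, Qin, and Wager (2025) showed that elimination gives a strict improvement on every instance, answering a question of Qin (2022).

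We show that on noisy trees with random observations, the improvement available on every instance is exponential in the horizon. For independent, identically distributed observations we find its exact rate. With equally likely observations the answer is a square-root law. Uniform exploration with $N$ samples per leaf takes order $N(A\Omega)^T$ episodes. As $N\to\infty$, the same confidence can be had on every noisy tree with order

$$N\,(A\sqrt\Omega)^T\quad\text{if }\Omega<A^2,\qquad\qquad N\,T\,\Omega^T\quad\text{if }\Omega>A^2$$

episodes, and no learner can guarantee a smaller order. In the second case the cost is that of sampling the leaves of about $T$ policies. All our results concern a single best response phase.

## Decentralized POMDP

A Dec-POMDP has finitely many hidden states. At each of $T$ steps the agents choose actions and receive a common reward. The state then changes, and each agent receives a private observation. We fix the policies of all agents but one, the *learner*, who has $A\ge2$ actions and $\Omega\ge2$ observations.

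The learner faces a tree with the following parts.

- A *history* $h$ of length $0\le t<T$ is a sequence of $t$ action-observation pairs. We write $h'\succeq h$ if $h'$ extends or equals $h$.
- After action $a$ at $h$, the next observation has law $H(\cdot\mid h,a)$. The product of the observation probabilities along $h$ is $P_h$.
- A *leaf* is a pair $(h,a)$ with $h$ of length $T-1$. It carries the conditional law of the episode's total return, scaled to $[0,1]$.

These laws do not depend on the learner's policy. Conversely, every tree with binary returns arises from a Dec-POMDP whose state records the learner's history and the coins that decide a final reward.

A policy $\pi$ assigns an action to each history. Let $V^\pi(h)$ and $Q^\pi(h,a)$ be the expected total returns given $h$ and $(h,a)$, and let $V^*,Q^*$ be their maxima over $\pi$. The gap of an action is $\Delta(h,a)=V^*(h)-Q^*(h,a)$.

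Except in Theorem 8, we assume that the best response $\pi^*$ is unique at the histories it reaches with positive probability. We call these histories *relevant*. Then

$$G=\min_{h\text{ relevant},\ a\ne\pi^*(h)}P_h\,\Delta(h,a)^2>0 .$$

A learner *errs* if its output differs from $\pi^*$ at a relevant history.

## Uniform Exploration and Unchanged Confidence

Our baseline, Uniform($m$), runs each of the $A^T$ action sequences $m$ times. It estimates $H$ and the leaf means by averages, and returns the greedy policy of the estimated tree. This is a fixed-length counterpart of MCQ-Alt. With equally likely observations, each leaf gets $N=m/\Omega^{T-1}$ samples on average. With skewed observations the two differ, since MCQ-Alt waits for rare leaves. All our comparisons are with Uniform.

A learner receives $m$, runs complete episodes adaptively, and stops after an almost surely finite number $\tau_m$ of them. It **preserves confidence** on a class of trees if, on each tree in the class and for all sufficiently large $m$, it errs with probability no greater than Uniform($m$). Its **fraction** is the supremum over the class of

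$$\limsup_{m\to\infty}\ \mathbb E[\tau_m]/(mA^T).$$

A tree is **noisy** if its only reward is a final 0 or 1, with mean in $[1/3,2/3]$ at every leaf. For a law $q$ of full support, let $\phi_T(q)$ be the infimum of the fractions of learners that preserve confidence on the noisy trees with $H(\cdot\mid h,a)=q$ everywhere. These learners may know $q$.

Our algorithm needs much less than a known $q$. A tree is **$\lambda$-diffuse** if, for some $r\in[1,\infty]$,

$$\Big(\sum_\omega H(\omega\mid h,a)^r\Big)^{1/(2r-1)}\le\lambda\qquad\text{for all non-leaf }(h,a).$$

At $r=\infty$ the left side means its limit, $\sqrt{\max_\omega H(\omega\mid h,a)}$. Trees with law $q$ are $\lambda(q)$-diffuse. If no observation of the learner has probability above $p$ given any state and joint action, the tree is $\sqrt p$-diffuse whatever the other agents' policies are. A finite $r$ can do better: for $q=(0.85,0.15)$ we have $\lambda(q)\approx0.906$, while $\sqrt{0.85}\approx0.922$.

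## Repeated Pruning

Like IMCQ-Alt, our algorithm prunes from the leaves upward. However, it prunes deep levels on very little evidence, keeps only the top decision, and then starts again one level lower.

**Algorithm 1** Repeated Pruning, with positive integers $M_{i,d}$

1. Let $\pi$ be any policy.
2. For each *sweep* $i=0,\dots,T-1$, and within it each *pass* $j=T-1,\dots,i$:
   - For each sequence $(a_i,\dots,a_j)$, run $M_{i,j-i}$ episodes that play this sequence at levels $i,\dots,j$ and follow $\pi$ elsewhere.
   - For each $h$ of length $j$, let $\mathrm{score}(h,a)$ be the sum of the returns of this pass's episodes through $(h,a)$. Set $\pi(h)$ to an action of highest score.
3. Return $\pi$.

The number of episodes is known in advance, which gives the stopping criterion that turn-taking needs. Given $\lambda$ and a scale $M>0$, we use

$$Z_k=\sum_{d<k}(A\lambda)^{d/2},\qquad M_{i,d}=\big\lceil M Z_{T-i}(\lambda/A)^{d/2}\big\rceil .\tag{1}$$

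This schedule satisfies

$$\sum_{d<T-i}\frac{\lambda^d}{M_{i,d}}\le\frac1M\quad\text{for every }i,\tag{2}$$

and it uses $\sum_{i,d}A^{d+1}M_{i,d}\le M\Psi+4A^T$ episodes, where

$$\Psi=A\sum_{k=1}^TZ_k^2=\begin{cases}O((A\lambda)^T),&A\lambda>1,\\ O(T^3),&A\lambda=1,\\ O(T),&A\lambda<1.\end{cases}\tag{3}$$

The constants depend only on $A$ and $\lambda$.

A single sweep is a form of policy search by dynamic programming (Bagnell et al. 2003). Exploring uniformly down to a level and acting greedily below it also appears in BRUE (Feldman and Domshlak 2014). What we add is the repetition, the schedule, and their analysis. Gaps weighted by visitation appear in fixed-confidence bounds for MDPs (Wagenmaker, Simchowitz, and Jamieson 2022). Kaufmann and Koolen (2017) and Li, Nguyen, and Jun (2026) give instance-dependent bounds for choosing the root action of a game tree. To our knowledge, none of these works determines the saving available on all instances at once.

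## Analysis

### Pruning error

Fix a sweep $i$ and condition on the earlier sweeps. Suppose they chose correctly at all relevant histories shorter than $i$. Fix a relevant $v$ of length $i$, write $M_d=M_{i,d}$, and let $\pi$ be the policy at the end of the sweep.

Let $U$ be the set of relevant $u\succeq v$, and let $W=\{u\in U:\pi(u)\ne\pi^*(u)\}$. Let $U_d,W_d$ be their members of length $i+d$. Define

$$\ell_u=\big(Q^\pi(u,\pi^*(u))-Q^\pi(u,\pi(u))\big)^+,\qquad X_d=\sum_{u\in U_d}P_u\ell_u^2 .$$

The loss $\ell_u$ vanishes outside $W$. Inside $W$ it may be far smaller than the gap, because deeper mistakes may already have damaged the correct action. The first lemma controls such cascades.

**Lemma 1.** *In a $\lambda$-diffuse tree, if (2) holds, then:*

*(a) $v\in W$ implies $\sum_dM_dX_d\ge MG$;*

*(b) $G\,|W|\le T^2\sum_dX_d$.*

**Proof.** Let $F_u=\sum_{u'\in U,\,u'\succeq u}P_{u'}\ell_{u'}$. Since $V^\pi(u)\ge Q^\pi(u,\pi^*(u))-\ell_u$, induction from the leaves gives $P_u(V^*(u)-V^\pi(u))\le F_u$. For $u\in W$ we also have $V^\pi(u)\le Q^*(u,\pi(u))\le V^*(u)-\sqrt{G/P_u}$. Hence

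$$F_u\ge\sqrt{GP_u}\qquad(u\in W).\tag{4}$$

(a) Put $x=F_v/\sqrt{GP_v}\ge1$ and $y_u=P_u/P_v$. The subtrees below distinct members of $W_d$ are disjoint, so (4) gives $\sum_{W_d}\sqrt{y_u}\le x$. For finite $r$, diffuseness gives $\sum_{U_d}y_u^r\le\lambda^{(2r-1)d}$. By Hölder's inequality,

$$\sum_{W_d}y_u\le\Big(\sum_{W_d}y_u^r\Big)^{\frac1{2r-1}}\Big(\sum_{W_d}\sqrt{y_u}\Big)^{\frac{2r-2}{2r-1}}\le\lambda^dx .$$

For $r=\infty$ the same bound follows from $y_u\le\lambda^d\sqrt{y_u}$. Two applications of Cauchy–Schwarz and (2) now give

$$x\sqrt{GP_v}=\sum_d\sum_{W_d}P_u\ell_u\le\sum_d\sqrt{P_v\lambda^dx\,X_d}\le\Big(\frac{P_vx}{M}\sum_dM_dX_d\Big)^{1/2}.$$

Thus $\sum_dM_dX_d\ge xMG\ge MG$.

(b) The numbers $P_{u'}$ over relevant $u'\succeq u$ sum to at most $TP_u$. For $u\in W$, (4) and Cauchy–Schwarz therefore give $G\le T\sum_{u'\in U,\,u'\succeq u}P_{u'}\ell_{u'}^2$. Sum over $u\in W$, noting that each $u'$ is counted at most $T$ times. ∎

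The square root can be seen in (4). With equally likely observations, a smallest possible mistake at depth $d$ costs $\Omega^{-d/2}\sqrt G$ at the root. About $\Omega^{d/2}$ such mistakes must occur together to overturn the root decision. Each therefore needs only an $\Omega^{-d/2}$ share of the error exponent.

**Lemma 2.** *For $\gamma\ge0$, conditionally on everything before pass $i+d$ of the sweep,*

$$\mathbb E\exp\big(M_dX_d/8-\gamma|W_d|\big)\le(1+Ae^{-\gamma})^{|U_d|}.$$

**Proof.** The values $Q^\pi(u,\cdot)$ for $u\in U_d$ are determined before this pass. Fix an assignment $b$ of actions to $U_d$, and let $\ell_u$, $X_d(b)$, $W_d(b)$ be the quantities it would produce. If the pass selects $b$, then

$$Y=\sum_{u\in U_d}\frac{\ell_u}{4}\big(\mathrm{score}(u,b_u)-\mathrm{score}(u,\pi^*(u))\big)\ge0 .$$

An episode passes through just one history-action pair at this level. So $Y$ is a sum of independent episode contributions $\zeta$ with $|\zeta|\le1/4$. Each pair $(u,a)$ can be reached by exactly $M_d$ episodes, each with probability $P_u$. Consequently

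$$\sum\mathbb E\zeta=-M_dX_d(b)/4,\qquad \sum\mathbb E\zeta^2\le M_dX_d(b)/8 .$$

Using $e^\zeta\le1+\zeta+\zeta^2$, we get $\Pr(Y\ge0)\le\mathbb Ee^Y\le e^{-M_dX_d(b)/8}$. The expectation in the lemma is thus at most $\sum_be^{-\gamma|W_d(b)|}=(1+(A-1)e^{-\gamma})^{|U_d|}$. ∎

**Theorem 3.** *Consider a $\lambda$-diffuse tree with returns in $[0,1]$ and a unique best response. If (2) holds and every $M_{i,d}\ge16T^2\ln(A\Omega^T)/G$, then Algorithm 1 errs with probability at most $e\,\Omega^Te^{-MG/16}$.*

**Proof.** Take $\gamma=\ln(A\Omega^T)$. There are at most $\Omega^T$ relevant histories, so applying Lemma 2 to the successive passes gives

$$\mathbb E\exp\Big(\sum_dM_dX_d/8-\gamma|W|\Big)\le(1+\Omega^{-T})^{\Omega^T}\le e .$$

By Lemma 1(b) and the assumption on $M_{i,d}$, we have $\gamma|W|\le\sum_dM_dX_d/16$. Lemma 1(a) and Markov's inequality then give $\Pr(v\in W)\le e^{1-MG/16}$.

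Level $i$ never changes after sweep $i$. If the output errs, then $v\in W$ held for a shortest relevant history $v$ at which it errs. A union bound over $v$ finishes the proof. ∎

If $G$ is known, we can raise the entries of (1) to the stated minimum. Error probability $\delta$ then takes

$$O\Big(\big(T^3A^T\ln(A\Omega)+\Psi\ln(\Omega^T/\delta)\big)/G\Big)$$

episodes. The full factor $A^T$ is paid only in a term independent of $\delta$. For the comparison below, $G$ need not be known.

### Confidence of uniform exploration

We use a standard change of measure (Kaufmann, Cappé, and Garivier 2016, Lemma 1). Let two trees have the same $H$ and binary returns with leaf means $\mu,\mu'$ in $(0,1)$. Let $N_e$ count a learner's visits to leaf $e$. For every event $E$ determined by the learner's run,

$$\sum_e\mathbb E_\mu[N_e]\,\mathrm{kl}(\mu_e,\mu'_e)\ \ge\ \mathrm{kl}\big(\Pr\nolimits_\mu E,\Pr\nolimits_{\mu'}E\big)\ \ge\ \Pr\nolimits_\mu(E)\ln\frac1{\Pr_{\mu'}(E)}-\ln2.\tag{5}$$

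Here kl is binary relative entropy. The bandit statement applies because the observations can be treated as the learner's own randomness. We also use $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))\le\frac92(x-y)^2$ for $y\in[1/3,2/3]$.

**Lemma 4.** *Fix a tree and let $m\to\infty$.*

*(a) If the tree is noisy, Uniform($m$) errs with probability at least $e^{-9mG/2-o(m)}$.*

*(b) If every $P_h\ge\rho>0$, it errs with probability at most $e^{-m\min(G,\rho)/8+o(m)}$. Also, whether or not the best response is unique, it loses more than $\varepsilon$ in value with probability at most $e^{-m\min(\varepsilon^2,\rho)/8+o(m)}$.*

**Proof.** (a) Let $(u,a)$ attain $G$, with gap $\Delta\le1/3$. Raise by $\Delta+\eta$ the means of the leaves reached by an optimal continuation of $(u,a)$. For small $\eta>0$ they stay below 1, since $\Delta=1/3$ forces them all to have been $1/3$.

In the modified tree, Uniform rejects $\pi^*(u)$ with probability tending to 1, by the law of large numbers. It visits the modified leaves $mP_u$ times in expectation. Apply (5) with the modified tree as $\mu$, and let $\eta\to0$.

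(b) The visit count $n_e$ of a pair $e=(h,a)$ at level $t$ is binomial with mean $mA^{T-1-t}P_h$. By Chernoff's bound, all counts are at least half their means, except with probability $O(e^{-m\rho/8})$.

Give each pair its own independent list of outcomes. Fix counts satisfying these lower bounds, and form the estimates from the first $n_e$ entries of each list. For any $(u,a)$ and any policy $\pi$,

$$\hat Q^\pi(u,a)-Q^\pi(u,a)=\sum_{e=(h,a')}\frac{P_h}{P_u}\,\xi_e ,$$

where the sum is over $(u,a)$ and the pairs reached from it under $\pi$. Here $\xi_e=\hat\mu_e-\mu_e$ at a leaf, and $\xi_e=\sum_\omega(\hat H-H)(\omega\mid e)\,\hat V^\pi(e,\omega)$ otherwise.

Reveal the lists from the deepest level upward. Each $\xi_e$ is then a centered average of $n_e$ conditionally independent variables in $[0,1]$. Moreover,

$$\sum_e\frac{(P_h/P_u)^2}{n_e}\le\frac2{mP_u}\sum_{t<T}A^{-(T-1-t)}\le\frac4{mP_u}.$$

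By the Azuma–Hoeffding inequality, a deviation of at least $x$ has probability at most $2e^{-mP_ux^2/2}$. A union bound over count vectors, pairs and policies costs a factor polynomial in $m$.

Wrongly choosing $a$ at a relevant $u$ requires a deviation of $\Delta(u,a)/2$ at $u$, for the output policy or for $\pi^*$. A loss above $\varepsilon$ likewise requires a deviation of $\varepsilon/2$ at the root. ∎

**Theorem 5.** *Algorithm 1 with schedule (1) and $M=73m$ preserves confidence on all noisy $\lambda$-diffuse trees with a unique best response. Its fraction is at most $73\Psi/A^T$.*

**Proof.** On each tree, Theorem 3 applies for all large $m$. Its exponent $73G/16$ exceeds the exponent $9G/2$ of Lemma 4(a). ∎

### Derivation of the optimal fraction

For the lower bound we hide a better policy in a small block of leaves. We must keep every gap large while doing so. Otherwise Uniform would itself be unreliable on the new tree, and the learner would be free to fail there.

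Fix $q$ and $T$, and write $q(\cdot)$ for probabilities of observation words. Let $g>0$ be small. In the *base tree*, the leaf with actions $s=(s_0,\dots,s_{T-1})$ and observations $w$ has mean

$$\frac12-\sum_{t:\,s_t\ne1}\frac g{\sqrt{q(w_{\le t})}} ,$$

where $w_{\le t}$ is the prefix of length $t$. At every history $h$, action 1 is optimal and every other action has gap $g/\sqrt{P_h}$.

A *block* $(s,J)$ consists of the leaves with action sequence $s\ne(1,\dots,1)$ and observation word in a nonempty set $J$. Call a word $w$ *active* if it is a prefix of a member of $J$ and $s_{|w|}\ne1$. For active $w$, put

$$D(w)=\frac g{q(w)}\sum_{w'\succeq w,\ w'\text{ active}}\sqrt{q(w')} .$$

This is the expected penalty from $w$ onward for following $s$ while the observations remain consistent with $J$, and playing 1 afterward.

We will use finitely many blocks, each raised by an amount proportional to $g$. Take $g$ so small that all the resulting trees are noisy and $g^2\le q_{\min}^{T-1}$, where $q_{\min}=\min_\omega q_\omega$.

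**Lemma 6.** *Suppose $b\,q(J\mid w)\ge2D(w)$ for every active $w$. A learner that preserves confidence on the noisy trees with law $q$ makes, on the base tree, at least $(1-o(1))\,mg^2/(36b^2)$ visits to the block $(s,J)$ in expectation.*

**Proof.** Raise the means in the block by $b$. Consider a history $h$ whose actions follow $s$ and whose observation word $w$ is active. The policy used to describe $D(w)$ now exceeds the base value $V^*(h)$ by

$$b\,q(J\mid w)-D(w)\ge D(w)\ge g/\sqrt{P_h}.$$

No other action at $h$ leads to a raised leaf. So $s_{|w|}$ is now optimal there, with all gaps at least $g/\sqrt{P_h}$. At any other history, all raised leaves below it lie below action 1, so its gaps do not shrink. The new tree therefore has $G\ge g^2$.

The two best responses disagree at a history relevant to both, at the first level where $s$ differs from 1. Let $E$ be the event that the output is correct for the base tree. By Lemma 4(b) and preservation of confidence, $\Pr(E)\to1$ on the base tree, and $\Pr(E)\le e^{-mg^2/8+o(m)}$ on the new tree. Each visit to the block contributes at most $9b^2/2$ to the left side of (5), which gives the claim. ∎

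**Theorem 7.** *Fix $A,\Omega\ge2$.*

*(a) For equally likely observations, with constants depending only on $A$ and $\Omega$,*

$$\phi_T=\Theta(\Omega^{-T/2})\ \text{ if }\Omega<A^2,\qquad \phi_T=\Theta(TA^{-T})\ \text{ if }\Omega>A^2 .$$

*If $\Omega=A^2$, then $cT^2A^{-T}\le\phi_T\le CT^3A^{-T}$.*

*(b) For every $q$ of full support, $\lim_{T\to\infty}\phi_T(q)^{1/T}=\max\{\lambda(q),1/A\}$.*

**Proof.** The upper bounds follow from Theorem 5 and (3), since $\lambda(q)=\Omega^{-1/2}$ for uniform $q$. We prove the lower bounds.

(a) Let $i\le j$ be the first and last levels at which $s$ differs from 1. Put $d=j-i$ and $k=\lfloor(i+j)/2\rfloor$. Let $J$ consist of all words with a given prefix of length $k$. For every active $w$,

$$\frac{D(w)}{q(J\mid w)}\le g\sum_{t=i}^j\Omega^{t/2+(k-t)^+}\le7g\,\Omega^{j/2}.$$

Indeed, the terms with $t\ge k$ and those with $t<k$ form two geometric series. Each has largest term at most $\Omega^{j/2}$ and ratio at most $2^{-1/2}$.

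So Lemma 6 applies with $b=14g\Omega^{j/2}$, and each such block needs at least $(c_0-o(1))\,m\Omega^{-j}$ visits, for an absolute constant $c_0>0$. Each $s$ has $\Omega^k$ such blocks, and $k-j\ge-(d+1)/2$. There are $T-d$ pairs $(i,j)$ with difference $d$, and at least $A^{d+1}/4$ sequences $s$ for each pair. All the blocks are disjoint. Hence

$$\phi_T\ge\frac{c_0}{4A^T}\sum_{d=0}^{T-1}(T-d)\Big(\frac A{\sqrt\Omega}\Big)^{d+1}.$$

The last term, the first term, and the whole sum give the three stated bounds.

(b) Take $s=(2,1,\dots,1)$, let $J$ contain all words, and set $b=2g$. Lemma 6 gives $\phi_T\ge A^{-T}/144$. It remains to obtain the rate $\lambda=\lambda(q)$.

*Choosing a law.* For a law $\nu$ on observations, let $\mathrm{Ent}(\nu)$ be its entropy and $C(\nu)=-\sum\nu_\omega\ln q_\omega$. We claim that some $\nu$ satisfies

$$C(\nu)=2\ln(1/\lambda),\qquad \mathrm{Ent}(\nu)\ge\ln(1/\lambda).\tag{6}$$

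Let $\nu_r\propto q^r$ and $f(r)=\ln(\sum q_\omega^r)/(2r-1)$, so that $\inf_{r\ge1} f=\ln\lambda$. Direct calculation gives

$$(2r-1)f(r)=\mathrm{Ent}(\nu_r)-rC(\nu_r),\qquad (2r-1)^2f'(r)=C(\nu_r)-2\,\mathrm{Ent}(\nu_r).$$

In particular $f'(1)<0$. If $f$ attains its infimum at a finite $r$, then $f'(r)=0$, and $\nu_r$ satisfies (6). Otherwise $\lambda^2=\max_\omega q_\omega$, and $f'(r)<0$ for arbitrarily large $r$. Then $\lim_{r\to\infty}\nu_r$ satisfies (6).

*Choosing words.* Consider the words of length $L$ with a fixed composition that approaches $\nu$ as $L\to\infty$. By (6) and Stirling's formula, there are at least $\lambda^{-L+o(L)}$ of them, and each has the same probability $z=\lambda^{2L+o(L)}$. Let $B$ be a largest set of these words with $|B|\sqrt z\le1$. Its probability $\beta=|B|z$ satisfies

$$\beta\le\sqrt z,\qquad\beta=\lambda^{L+o(L)} .$$

*Choosing blocks.* Fix $L$ and let $K=\lfloor(T-1)/L\rfloor$. Let $J$ be the set of words whose first $K$ segments of length $L$ lie in $B$. Let $w$ be a prefix of such a word, with $k=\lfloor|w|/L\rfloor$. Then

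$$q(w)\ge z^kq_{\min}^L,\qquad q(J\mid w)\ge q_{\min}^L\,\beta^{K-k}.$$

At a length containing $k'$ complete segments, $w$ has at most $|B|^{k'-k}\Omega^L$ extensions consistent with $J$, each of probability at most $z^{k'}$. The square roots of their probabilities sum to at most $\Omega^Lz^{k/2}$. So for every $s$ and every active $w$,

$$D(w)\le gT\Omega^Lq_{\min}^{-L}z^{-k/2}\le gT\Omega^Lq_{\min}^{-L}\beta^{-k}.$$

Lemma 6 thus applies to all $A^T-1$ blocks $(s,J)$ with $b=2gT\Omega^Lq_{\min}^{-2L}\beta^{-K}$.

Whatever the learner does, an episode's observations lie in $J$ with probability $\beta^K$. By Wald's identity, on the base tree,

$$\beta^K\,\mathbb E[\tau_m]\ge(1-o(1))\,(A^T-1)\frac{mg^2}{36b^2}.$$

Therefore $\phi_T\ge c_L\beta^K/T^2$, with $c_L>0$ independent of $T$. This gives $\liminf_T\phi_T^{1/T}\ge\beta^{1/L}$, and $\beta^{1/L}\to\lambda$ as $L\to\infty$. ∎

### Near-optimal policies

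The exponential saving is specific to identifying the best response itself.

**Theorem 8.** *Let $q$ have full support, and let $0<\varepsilon\le\min\{1/24,\,q_{\min}^{(T-1)/2}\}$. Redefine an error as a loss of more than $\varepsilon$ in value. Every learner that preserves confidence on all noisy trees with law $q$, ties allowed, has fraction at least $1/2304$.*

**Proof.** Start from the flat tree, in which all means are $1/2$. For each action sequence $s$, form a new tree by raising the leaves of $s$ by $4\varepsilon$. A policy is $\varepsilon$-optimal there exactly when it plays $s$ with probability at least $3/4$. Let $E_s$ be the event that the output does so.

These events are disjoint. On the flat tree, therefore, $\Pr(E_s^c)\ge1/2$ for all but at most one $s$. On the tree for $s$, Lemma 4(b) and preservation of confidence give $\Pr(E_s^c)\le e^{-m\varepsilon^2/8+o(m)}$.

Let $N_s$ count the episodes that play $s$. By (5), on the flat tree $72\varepsilon^2\,\mathbb E[N_s]\ge m\varepsilon^2/16-o(m)$ for at least $A^T/2$ sequences. Summing over them proves the theorem. ∎

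## Conclusion

For exact best responses on noisy trees with independent, identically distributed observations, we have found the exponential rate at which samples can be saved on every tree with no loss of confidence in the high-confidence limit. Repeated bottom-up pruning attains this rate, and no adaptive learner beats it. With equally likely observations, the branching factor $A\Omega$ of the experience tree falls to $\max\{A\sqrt\Omega,\Omega\}$.

Our constants are not optimized, so the guarantee is informative only beyond small horizons, and we report no experiments. At $\Omega=A^2$, our bounds still differ by a factor of order $T$.
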